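# Model Selection in Regression Problems with an Unknown Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

Key-words: Model selection, Regression, Modulus of continuity, Adaptive estimation, Minimax risk

## Abstract

A criterion based on the modulus of continuity requires a definition of the modulus and a scale at which to evaluate it. This paper shows that both can be left to the data. We consider Gaussian regression on any set of $N$ inputs with a transitive symmetry group. For each $2\le p<\infty$, we construct one estimator that attains the minimax $L_p$ risk for every invariant modulus of continuity, up to a factor depending only on $p$ and an additive term within a power of $\ln N$ of the parametric rate. The modulus needs no regularity, the factor does not depend on the dimension, and the group need not be commutative. For some moduli, no convolution kernel of bounded $L_1$ norm attains this risk. In the uniform norm the statement fails: the worst-case price of choosing among given definitions has the exact order $\ln N/\ln\ln N$, even when there are only two.

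## 1 Introduction

Classical model selection criteria measure the size of a hypothesis space. Koo and Kil [1] proposed to measure instead the modulus of continuity of the trained function at a scale $h_0$. For multi-dimensional inputs they left two questions open: which of the many definitions of the modulus should be used, and how should $h_0$ be determined? The choice matters. A target function may vary slowly in unknown directions, have hidden periods, or be nearly invariant under unknown symmetries, and each possibility leads to a different modulus and a different risk. The underlying problem is whether one procedure can do as well as the best procedure that is told the true modulus.

Adaptive estimation solves this problem for structured families, such as anisotropic smoothness classes [2] and additive multi-index models [3]. The general selection rule of Goldenshluger and Lepski [3] needs smoothing operators that commute and have bounded $L_1$ norms. Adaptive filtering [4, 5, 6] treats unknown shift-invariant structure on a grid, at the cost of logarithmic factors. These results do not cover all moduli. The smoothing operators of two moduli need not commute, and even on the discrete cube the best kernel of bounded $L_1$ norm can be far from minimax.

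Here we treat all invariant moduli on all finite homogeneous spaces. The main result, Theorem 3, shows that for $2\le p<\infty$ an unknown modulus costs only a constant factor and a nearly parametric term. The key step is an inequality for the difference of two functions that are continuous in two unrelated senses. It follows from the entropy growth of a random walk and takes the place of commutativity.

In section 2, we describe the regression model and a selection rule based on tests. Section 3 proves the comparison inequality. Section 4 constructs the estimator and proves its optimality. In section 5, we consider grids, cubes and rankings. Section 6 determines the price of selection in the uniform norm, and section 7 concludes.

## 2 Model Selection Rules for Regression Models

Let $X$ be a set of $N\ge16$ inputs, and let $G$ be a group of permutations acting transitively on $X$. We observe

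$$y(x)=f(x)+\sigma\xi(x),\qquad x\in X, \tag{1}$$

where the $\xi(x)$ are independent standard normal variables and $\sigma>0$ is known. This is the white noise model on $X$ with effective sample size $n=N/\sigma^2$, which may be much smaller than $N$.

We write $L=\ln N$ and let $\mu$ be the uniform probability on $X$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\mu$. The constants $c,C$ are absolute, and $C_p$ depends only on $p$. Their values may change from line to line. The minimax risk $R_p(F)$ of a class $F$ is the infimum of the numbers $r$ for which some estimator, possibly randomized, satisfies

$$\Pr\{\|\hat f-f\|_p\le r\}\ge0.9\quad\text{for all }f\in F.$$

For $p=2$, penalized least squares selects among arbitrary linear models [7]. For $p>2$ some structure is necessary. Consider two partitions of $\{1,\dots,N\}$ into two long intervals, with break points differing by one. Each class of step functions has risk of order $\sigma N^{-1/2}$. Their union has risk at least $c\sigma N^{-1/p}$, since it contains two functions differing by $\sigma$ at a single point. In [3] such examples are excluded by commutativity. We will use only the symmetry of $X$.

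Our rule uses tests between convex sets, following Le Cam and Birgé [8]. Adding and subtracting an independent copy of the noise turns $y$ into two independent observations $y',y''$ of $f$, each with noise variance $2\sigma^2$.

**Lemma 1** *Let $S_i$, $i\in I$, be finitely many compact convex sets of functions determined by $y'$, and let $h_i$ be numbers. There is a rule selecting $\hat\imath\in I$ with the following property. If $f\in S_i$, then with conditional probability at least $1-1/(2N)$ we have $h_{\hat\imath}\le h_i$, and there are $g\in S_i$ and $g'\in S_{\hat\imath}$ with*

$$\|g-g'\|_2\le\delta:=4\sigma\sqrt{\ln(2N|I|)/N}.$$

**Proof.** Reject the empty sets. For each pair of sets at $L_2$ distance greater than $\delta$, take the hyperplane bisecting a shortest segment between them, and reject the set on the side away from $y''$. Select a surviving set with the smallest $h_i$, or an arbitrary index if none survives.

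If $f\in S_i$, each test rejects $S_i$ with probability at most $\exp(-N\delta^2/(16\sigma^2))=1/(2N|I|)$. When $S_i$ survives, every set at distance greater than $\delta$ from it has been rejected. □

We must therefore pass from closeness in $L_2$ to closeness in $L_p$, for functions taken from two different models.

## 3 Comparison of Functions with Different Moduli of Continuity

The *type* $t$ of an unordered pair $\{x,x'\}$ is its orbit under $G$. There are at most $N$ types, including the trivial type $x=x'$. The modulus of continuity of $f$ is

$$\omega_p(f,t)=\Big(\frac1{|G|}\sum_{\gamma\in G}|f(\gamma x)-f(\gamma x')|^p\Big)^{1/p},\qquad\{x,x'\}\in t.$$

When $X$ is an abelian group acting on itself, this is $\|f(\cdot+x'-x)-f\|_p$. For an arbitrary positive function $\lambda$ on the nontrivial types, put

$$F_p(\lambda)=\{f:\ \omega_p(f,t)\le\lambda_t\ \text{for every nontrivial }t\}.$$

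A bound on the $L_p$ modulus with respect to any invariant metric, at any collection of scales, has this form.

A matrix $A$ is *invariant* if $A(\gamma x,\gamma x')=A(x,x')$ for all $\gamma\in G$. By transitivity, such a matrix has a constant diagonal, and its rows are rearrangements of one another. Hence

$$\|Au\|_\infty\le\|A\|_{HS}\|u\|_2, \tag{2}$$

where $\|A\|_{HS}^2=\operatorname{tr}A^TA$.

A *walk* is an invariant symmetric stochastic matrix. Each walk is a convex combination of the matrices $A_t$, where $A_t$ moves to a uniformly chosen neighbor of type $t$. Let $\dim_aP$ be the number of eigenvalues of $P$ of absolute value greater than $a$. The averaged modulus is

$$\mathcal E_p(f,P)=\Big(\frac1N\sum_{x,x'}P(x,x')|f(x)-f(x')|^p\Big)^{1/p}.$$

It is at most the largest $\omega_p(f,t)$ among the types used by $P$. We also have $\|f-Pf\|_p\le\mathcal E_p(f,P)$ and $\mathcal E_2(f,P)^2=2\langle f,(I-P)f\rangle$.

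The next lemma is a form of the entropy method for random walks [9]. Our use of it is modeled on the localization of electrical flows [10, 11]. Part (b) is related to the importance bounds used to sparsify Cayley graphs [12].

**Lemma 2** *Let $\Delta=\sum_tw_t(I-A_t)$ with $w_t\ge0$, and let $K_s=e^{-s\Delta}$. For $\{x,x'\}\in t$ put*

$$\chi_s(t)=\sum_z\frac{(K_s(x,z)-K_s(x',z))^2}{K_s(x,z)+K_s(x',z)},\qquad 0/0=0.$$

*(a) We have $\int_0^\infty\sum_tw_t\chi_s(t)\,ds\le L$.*

*(b) Suppose that $\Delta$ is the average of $\Delta_i=c_i(I-A_{t_i})$, $i=1,\dots,q$, with $c_i>0$. Then $\Delta_i\preceq\kappa_i\Delta$ for some numbers $\kappa_i$ whose average is at most $2L$.*

**Proof.** (a) Put $W=\sum_tw_tA_t$. The entropy of the probability vector $K_s(\cdot,z)$ lies in $[0,L]$, and its derivative in $s$ is

$$\frac12\sum_{x,x'}W(x,x')\big(K_s(x,z)-K_s(x',z)\big)\big(\ln K_s(x,z)-\ln K_s(x',z)\big),$$

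where the sum is over the connected component of $z$. Apply $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$, average over $z$, and integrate.

(b) For $\{x,x'\}\in t_i$, the Cauchy–Schwarz inequality gives

$$(K_su(x)-K_su(x'))^2\le\chi_s(t_i)\big(K_s(u^2)(x)+K_s(u^2)(x')\big).$$

Averaging over the pairs gives $\|\Delta_i^{1/2}K_s\|_{2\to2}^2\le c_i\chi_s(t_i)$. Let $\Delta^+$ be the pseudoinverse. Since $\ker\Delta\subset\ker\Delta_i$, we may take

$$\kappa_i=\|\Delta_i^{1/2}\Delta^+\Delta_i^{1/2}\|_{2\to2}\le2\int_0^\infty c_i\chi_s(t_i)\,ds.$$

Now apply (a). □

**Theorem 1** *Let $2\le p<\infty$, and let $P,Q$ be walks with $\dim_{3/4}P\le D$ and $\dim_{3/4}Q\le D$. If $\mathcal E_p(f,P)\le h$ and $\mathcal E_p(g,Q)\le h$, then*

$$\|f-g\|_p\le C_p\big(h+L^{p-2}D^{1/2-1/p}\|f-g\|_2\big). \tag{3}$$

**Proof.** Put $r=\lceil2L\rceil$, so that $(3/4)^r\le N^{-1/2}$. Set

$$W=(P+Q)/2,\qquad\Delta=I-W,\qquad K_s=e^{-s\Delta},\qquad T=P^r-Q^r.$$

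First, we prove

$$\|Tf\|_\infty\le CL^2D^{1/p}\,\mathcal E_p(f,W). \tag{4}$$

Functions in $\ker\Delta$ are fixed by both $P$ and $Q$. Thus the range of the symmetric matrix $T$ is orthogonal to $\ker\Delta$. Fix $x$, put $\delta_x=N1_{\{x\}}$, and let

$$v=\Delta^+T\delta_x=2\int_0^\infty K_sK_sT\delta_x\,ds.$$

Summation by parts and Hölder's inequality give, with $1/p+1/p'=1$,

$$|Tf(x)|=|\langle\Delta v,f\rangle|\le\mathcal E_{p'}(v,W)\,\mathcal E_p(f,W). \tag{5}$$

To bound $\mathcal E_1(v,W)$, define

$$\tau(s)=\sum_{x'}W(x,x')\sum_z|K_s(x,z)-K_s(x',z)|,$$

which does not depend on $x$. The square of the inner sum is at most $2\chi_s$. Jensen's inequality and Lemma 2(a) therefore give $\int_0^\infty\tau^2\le2L$.

The quantity $\mathcal E_1(K_s\delta_z,W)$ does not depend on $z$, and its average over $z$ is $\tau(s)$. Hence $\mathcal E_1(K_sw,W)\le\tau(s)\|w\|_1$ for every $w$. Moreover,

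$$\|(I-P)K_s\|_{\infty\to\infty}+\|(I-Q)K_s\|_{\infty\to\infty}\le2\tau(s).$$

Since $T=\sum_{0\le j<r}\{Q^j(I-Q)-P^j(I-P)\}$, it follows that $\|K_sT\delta_x\|_1\le\|TK_s\|_{\infty\to\infty}\le2r\tau(s)$. Thus

$$\mathcal E_1(v,W)\le4r\int_0^\infty\tau(s)^2ds\le8rL. \tag{6}$$

To bound $\mathcal E_2(v,W)$, put $J=(\Delta^+)^{1/2}$. The matrix $T\Delta^+T$ has a constant diagonal, so $\mathcal E_2(v,W)^2=2\|TJ\|_{HS}^2$. The inequality $(I-P)^2\preceq4\Delta$ and its analogue for $Q$ give $\|TJ\|_{2\to2}\le4r$.

Let $\Pi_P$ project onto the eigenvectors counted by $\dim_{3/4}P$. Since $I-\Pi_P\preceq4(I-P)\preceq8\Delta$, we have

$$\|P^r(I-\Pi_P)J\|_{2\to2}\le3N^{-1/2},$$

and likewise for $Q$. So $TJ$ is within $6N^{-1/2}$ in operator norm of a matrix of rank at most $2D$. Consequently

$$\mathcal E_2(v,W)\le\sqrt2\,\{\sqrt{2D}(4r+6)+6\}\le CL\sqrt D. \tag{7}$$

Since $\mathcal E_{p'}\le\mathcal E_1^{1-2/p}\mathcal E_2^{2/p}$, inequalities (5)–(7) prove (4).

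Second, we remove the logarithms from the coefficient of $h$. Put $u=f-g$ and write

$$u=(f-P^rf)-(g-Q^rg)+(Tf+Q^ru). \tag{8}$$

We have $\mathcal E_p(f,W)\le h+2\|u\|_p$. Also $\|Q^r\|_{HS}^2\le D+1$, so (2) and interpolation give $\|Q^ru\|_\infty\le(D+1)^{1/p}\|u\|_p$. By (4),

$$\|Tf+Q^ru\|_\infty\le CL^2D^{1/p}(h+\|u\|_p). \tag{9}$$

Define $m$ by $(mD)^{1/p}=c/L^2$, and let $Z=\{|u|>\|u\|_2/\sqrt m\}$. Then $\mu(Z)\le m$. Applying (2) to $\Pi_P$ gives $\|1_ZP^j\|_{2\to2}\le(3/4)^j+\sqrt{mD}$. The norm of this operator on $L_\infty$ is at most one. By the Riesz–Thorin theorem,

$$\|1_Z(f-P^rf)\|_p\le\sum_{0\le j<r}\{(3/4)^{2j/p}+(mD)^{1/p}\}\|f-Pf\|_p\le C_ph.$$

The same holds for $g$ and $Q$. If $c$ is small enough, (8) and (9) now give

$$\|1_Zu\|_p\le C_ph+\tfrac12\|u\|_p.$$

Finally, the definition of $Z$ gives $\|1_{X\setminus Z}u\|_p\le m^{1/p-1/2}\|u\|_2$. Adding these bounds proves (3). □

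The logarithm in (3) multiplies only the $L_2$ distance, which Lemma 1 makes nearly parametric.

## 4 Model Selection Based on an Unknown Modulus of Continuity

Throughout this section, $2\le p<\infty$. Define the complexity of a function by

$$\rho_p(f)=\min_P\Big\{\max_{t\text{ used by }P}\omega_p(f,t)+\sigma\sqrt{\frac{\dim_{1/2}P}{N}}\Big\}, \tag{10}$$

where $P$ runs over all walks. Like the penalty in [1], it depends on the function and not on a hypothesis space. The walk specifies both the definition of the modulus and its scale. Taking $P=I$ shows that $\rho_p(f)\le\sigma$.

We first construct an empirical risk suited to a given walk.

**Lemma 3** *For each walk $P$ there is a seminorm $[\,\cdot\,]_P$ such that*

$$\|u\|_p\le C_p\big(\mathcal E_p(u,P)+[u]_P\big)\quad\text{for all }u. \tag{11}$$

*If $D\ge\max(\dim_{3/4}P,L^p)$, then $[\xi]_P\le C_p\sqrt{D/N}$ with probability at least $1-1/(2N)$.*

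**Proof.** For $Z\subset X$ put $\partial Z=\langle1_Z,(I-P)1_Z\rangle=\frac12\mathcal E_1(1_Z,P)$. Call a nonempty set *stable* if $\partial Z\le2^{-13}\mu(Z)$. For $m=1,\frac12,\frac14,\dots$, choose a maximal family $\mathcal Z_m$ of stable sets with $m/2<\mu(Z)\le m$ whose pairwise symmetric differences have measure greater than $m/128$. Define

$$[u]_P=\max_m\max_{Z\in\mathcal Z_m}m^{-1+1/(2p)}|\langle u,1_Z\rangle|.$$

To prove (11), assume that $\|u\|_p=1$ and, changing the sign if necessary, that $\|u_+\|_p^p\ge1/2$. For $s>0$ let $Z_s=\{u>s\}$. If $Z_s$ is stable, let $Z_s'$ be a nearest member of the appropriate family $\mathcal Z_m$. Otherwise let $Z_s'$ be empty. In both cases,

$$\mu(Z_s\triangle Z_s')\le\mu(Z_s)/64+2^{13}\partial Z_s.$$

Using $|u|\le8s+(|u|-8s)_+$ on the symmetric difference, we obtain

$$s\mu(Z_s)\le\langle u,1_{Z_s}\rangle\le2[u]_P\,\mu(Z_s)^{1-1/(2p)}+\frac s8\mu(Z_s)+2^{16}s\,\partial Z_s+\|(|u|-8s)_+\|_1.$$

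Multiply by $ps^{p-2}$ and integrate over $s>0$. The left side gives at least $1/2$. On the right, the first term gives at most $6p[u]_P$, because $\mu(Z_s)\le\min(1,s^{-p})$. The second and fourth terms give at most $1/8$ each. The third gives $2^{15}\mathcal E_1(u_+^p,P)$, which is at most $2^{16}p\,\mathcal E_p(u,P)$ by Hölder's inequality. This proves (11).

For the noise, write $\Pi=\Pi_P$. We have $\|(I-\Pi)1_Z\|_2^2\le4\partial Z$. For distinct $Z,Z'\in\mathcal Z_m\cup\{\emptyset\}$, it follows that

$$\|(I-\Pi)(1_Z-1_{Z'})\|_2\le\sqrt{m/512}\le\tfrac12\|1_Z-1_{Z'}\|_2.$$

Hence $\|1_Z-1_{Z'}\|_2\le2\|\Pi(1_Z-1_{Z'})\|_2$. Each coordinate of $\Pi\xi$ has variance at most $D/N$. The Sudakov–Fernique inequality [13], with maxima over $\mathcal Z_m\cup\{\emptyset\}$, gives

$$E\max_Z\langle\xi,1_Z\rangle\le2E\max_Z\langle\Pi\xi,1_Z\rangle\le2m^{1-1/(4p)}E\|\Pi\xi\|_{4p}\le C_pm^{1-1/(4p)}\sqrt{D/N}.$$

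Summing over both signs and over $m$ gives $E[\xi]_P\le C_p\sqrt{D/N}$.

The entries of $\Pi$ are at most $D/N$ in absolute value. Thus a stable set satisfies $\mu(Z)/2\le\langle1_Z,\Pi1_Z\rangle\le D\mu(Z)^2$, and only $m\ge1/(2D)$ occurs. Every linear form in the definition of $[\xi]_P$ therefore has variance at most $(2D)^{1-1/p}/N\le2D/(NL)$. Gaussian concentration [13] finishes the proof. □

**Theorem 2** *Put $\eta=\sigma L^{p^2/2}/\sqrt N$. There is an estimator $\hat f$, depending only on $X,G,p$ and $\sigma$, such that for every $f$, with probability at least $1-1/N$,*

$$\|\hat f-f\|_p\le C_p\big(\rho_p(f)+\eta\big). \tag{12}$$

**Proof.** First, we reduce to finitely many walks by the sampling argument of Alon and Roichman [14]. Let $\mathcal P$ consist of all averages of $q=\lceil512\ln(4N)\rceil$ matrices $A_t$, with repetitions allowed. Then $\ln|\mathcal P|\le CL^2$.

Given a walk $P_0$, draw $q$ types independently according to its weights, and let $P$ be the average of their matrices. The matrix Hoeffding inequality [15] gives

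$$\Pr\{\|P-P_0\|_{2\to2}>1/4\}\le2Ne^{-q/512}<1.$$

By Weyl's inequality, some $P\in\mathcal P$ therefore uses only types of $P_0$ and satisfies $\dim_{3/4}P\le\dim_{1/2}P_0$.

Second, we define the estimator. The indices are the pairs $(P,D)$ in which $P\in\mathcal P$ and $D$ is a power of two satisfying

$$\max(L^{p^2},\dim_{3/4}P)\le D\le2\max(N,L^{p^2}).$$

Put $h_D=\sigma\sqrt{D/N}$ and

$$S_{P,D}=\{g:\ \mathcal E_p(g,P)\le h_D,\ \ [y'-g]_P\le a_ph_D\},$$

where $a_p$ is $\sqrt2$ times the constant in the noise bound of Lemma 3. These sets are closed and convex. By (11), they have $L_p$ diameter at most $C_ph_D$. Apply Lemma 1 with the numbers $h_D$, and let $\hat f$ be any element of the selected set, or zero if it is empty. Here $\delta\le C\sigma L/\sqrt N$.

Finally, fix $f$. Let $P_0$ attain (10), and take $P\in\mathcal P$ as above. Let $D$ be the least power of two with $h_D\ge\max(\rho_p(f),\eta)$. Then $(P,D)$ is an index and $\mathcal E_p(f,P)\le h_D$. By Lemma 3, $f\in S_{P,D}$ with probability at least $1-1/(2N)$.

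Outside a further event of probability $1/(2N)$, the selected index $(Q,D')$ has $D'\le D$, and there are $g\in S_{P,D}$ and $g'\in S_{Q,D'}$ with $\|g-g'\|_2\le\delta$. Theorem 1 gives

$$\|g-g'\|_p\le C_ph_D\big(1+L^{p-1}D^{-1/p}\big)\le C_ph_D.$$

Adding the diameters of the two sets proves (12). □

The next theorem shows that knowledge of the modulus would not give an essentially better estimator.

**Theorem 3** *For every modulus $\lambda$,*

$$\sup_{f\in F_p(\lambda)}\rho_p(f)\le C_p\big(R_p(F_p(\lambda))+\eta\big). \tag{13}$$

*Consequently, for every $\lambda$ and every $f\in F_p(\lambda)$, the single estimator of Theorem 2 satisfies, with probability at least $1-1/N$,*

$$\|\hat f-f\|_p\le C_p\Big(R_p(F_p(\lambda))+\frac{\sigma(\ln N)^{p^2/2}}{\sqrt N}\Big). \tag{14}$$

**Proof.** We use the Markov type theorem of Naor, Peres, Schramm and Sheffield [16]. It states that for a stationary reversible finite Markov chain $(Z_j)$ and a map $\Phi$ from its states to $L_p$, $2\le p<\infty$,

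$$E\|\Phi(Z_j)-\Phi(Z_0)\|_p^2\le16(p-1)\,j\,E\|\Phi(Z_1)-\Phi(Z_0)\|_p^2. \tag{15}$$

Write $R=R_p(F_p(\lambda))$. Let $D$ be the least integer with $D\ge L^{p^2}$ and $h:=\sigma\sqrt{D/N}>3R$. Then $h\le C(R+\eta)$, so it suffices to prove $\rho_p(f)\le C_ph$ on $F_p(\lambda)$. If $D>N$, this follows from $\rho_p(f)\le\sigma$. Assume that $D\le N$.

Put $\theta=1/(32p)$ and $\Delta_t=(I-A_t)/\lambda_t^2$ for nontrivial $t$. By the minimax theorem,

$$V:=\frac{\sigma^2}N\min_\Sigma\max_t\operatorname{tr}(\Sigma\Delta_t)=\frac{\sigma^2}N\max_\nu\min_\Sigma\operatorname{tr}(\Sigma\Delta_\nu). \tag{16}$$

Here $0\preceq\Sigma\preceq I$ with $\operatorname{tr}\Sigma=D$, the vector $\nu$ is a probability on the nontrivial types, and $\Delta_\nu=\sum_t\nu_t\Delta_t$. The last minimum is the sum of the $D$ smallest eigenvalues of $\Delta_\nu$.

First, suppose that $V>\theta$. For an optimal $\nu$, the $D$th smallest eigenvalue of $\Delta_\nu$ exceeds $\theta/h^2$. With $s=2h^2/\theta$, the walk $P=e^{-s\Delta_\nu}$ has fewer than $D$ eigenvalues above $e^{-2}$.

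For $f\in F_p(\lambda)$ define $\Phi(x)=(f(\gamma x))_{\gamma\in G}\in L_p(G)$. The distances between its values are the numbers $\omega_p(f,t)$. One step of the chain $I-(s/j)\Delta_\nu$ has mean square displacement at most $s/j$. Apply (15) and let $j\to\infty$. The mean of $\omega_p(f,t)^2$ under $P$ is then at most $16ps=1024p^2h^2$.

The types with $\omega_p(f,t)>91ph$ thus have total weight at most $1/8$. Move their weight to the trivial type. This changes $P$ by at most $1/4$ in operator norm. Since $e^{-2}+1/4<1/2$, the new walk has $\dim_{1/2}\le D$. Hence $\rho_p(f)\le92ph$, as required.

Second, suppose that $V\le\theta$. We derive a contradiction from a Gaussian prior. Priors obtained by semidefinite duality generally lose a logarithm of the number of constraints [17], and we use Lemma 2(b) to avoid this loss.

Averaging over $G$, choose an invariant optimal $\Sigma$ in (16). Put

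$$\Gamma_t=\frac{\sigma^2}N\Sigma^{1/2}\Delta_t\Sigma^{1/2},\qquad\beta=\theta L^{-p/2}.$$

Then $\operatorname{tr}\Gamma_t\le\theta$. Choose a maximal Euclidean orthonormal sequence $e_1,\dots,e_q$ for which there are types $t_i$ with $e_i^T\Gamma_{t_i}e_i>\beta$. If $q\ge1$, let $\bar\Gamma$ be the average of the $\Gamma_{t_i}$. Lemma 2(b) gives $\Gamma_{t_i}\preceq\kappa_i\bar\Gamma$, so

$$\theta\ge\sum_ie_i^T\bar\Gamma e_i\ge\beta\sum_i\frac1{\kappa_i}\ge\frac{\beta q}{2L}.$$

Thus $q\le2L^{1+p/2}\le D/2$. Let $U$ project onto the orthogonal complement of the $e_i$. By maximality, $U\Gamma_tU\preceq\beta I$ for every $t$.

Draw $f=\sigma\Sigma^{1/2}U\zeta$, where $\zeta$ is standard normal in $\mathbb R^N$. Without $U$, invariance would give each increment of type $t$ the variance $2\lambda_t^2\operatorname{tr}\Gamma_t$. Inserting $U$ can only reduce it, so it is at most $2\theta\lambda_t^2$. Writing $|\zeta|$ for the Euclidean norm, we get

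$$E\,\omega_p(f,t)\le\sqrt{2\theta p}\,\lambda_t=\lambda_t/4,\qquad\omega_\infty(f,t)\le\sqrt{2\theta}\,\lambda_t|\zeta|.$$

Also $\omega_2(f,t)^2=2\lambda_t^2\zeta^TU\Gamma_tU\zeta\le2\beta\lambda_t^2|\zeta|^2$. By interpolation, the seminorm $\zeta\mapsto\omega_p(f,t)/\lambda_t$ has Lipschitz constant at most $\sqrt{2\theta/L}$. Gaussian concentration gives $\Pr\{\omega_p(f,t)>\lambda_t\}\le N^{-4}$. Hence $f\in F_p(\lambda)$ with probability at least $1-N^{-3}$.

The prior covariance is $\sigma^2\Sigma'$, where $\Sigma'=\Sigma^{1/2}U\Sigma^{1/2}\preceq I$ and $\operatorname{tr}\Sigma'\ge D/2$. The posterior covariance $\sigma^2\Sigma'(I+\Sigma')^{-1}$ therefore has trace at least $\sigma^2D/4$ and norm at most $\sigma^2/2$. By Chebyshev's inequality, a centered normal vector with this covariance has $L_2$ norm at most $h/3$ with probability at most $16/D<1/2$. By Anderson's inequality [18], shifting the center cannot increase this probability.

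So under this prior every estimator has $\|\hat f-f\|_p\le h/3$ with probability less than $1/2$. But $R<h/3$ provides an estimator for which the probability is at least $0.9(1-N^{-3})$. This contradiction proves (13), and Theorem 2 gives (14). □

These theorems also give a criterion for trained models. Let $f_1,f_2,\dots$ be any finite list of functions, possibly fitted to the same data, and select the one minimizing $\|f_j-\hat f\|_p$. By the triangle inequality, its error exceeds the smallest error in the list by at most twice the right side of (14).

## 5 Modulus of Continuity for Particular Input Spaces

Suppose that each point has $k$ neighbors, including itself, whose types satisfy $\omega_p(f,t)\le h$. The walk averaging over them has $\|P\|_{HS}^2=N/k$, and hence $\dim_{1/2}P\le4N/k$. Therefore

$$\rho_p(f)\le h+2\sigma/\sqrt k. \tag{17}$$

**Case 1: periodic grids.** Let $X=G=(\mathbb Z/m\mathbb Z)^d$. Suppose that

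$$\|f(\cdot+t)-f\|_p\le\max_{i\le q}\operatorname{dist}(a_i\cdot t/m,\mathbb Z)^{\alpha_i},$$

with unknown vectors $a_i\in\mathbb Z^d$ and unknown exponents $0<\alpha_i\le1$. This includes anisotropy, multi-index structure and hidden periods. The pigeonhole principle gives $k\ge N/\prod_i\lceil h^{-1/\alpha_i}\rceil$. Put $1/\alpha=\sum_i1/\alpha_i$. For fixed $q$ and exponents, and $\ln N=n^{o(1)}$, (12) and (17) give the error $O(n^{-\alpha/(2\alpha+1)})$ with no logarithmic factor.

**Case 2: the discrete cube.** Let $X=G=\{-1,1\}^d$ and $p=2$. Put $\lambda_t=2\sqrt{|t|/d}$, where $|t|$ is the Hamming distance. Take $j=\lfloor\sqrt d\rfloor$ and $n=d^{2j}$, and let $d\to\infty$.

The walk that flips each coordinate independently with probability $1/j$ has at most $d^j$ eigenvalues above $e^{-2}$. Steps with more than $8d/j$ flips have weight at most $1/8$. Moving this weight to the trivial type shows that $\rho_2\le\sqrt{32/j}+d^{-j/2}$ on $F_2(\lambda)$. Our estimator thus has error $O(d^{-1/4})$.

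In contrast, consider $f(x)=d^{-1/2}\sum_ix_i\in F_2(\lambda)$ and any convolution estimator $K*y$ with $\|K\|_1\le A$, where $A$ is fixed. Its variance is $\|K\|_2^2/n$. If this is at most one, splitting $f$ at the level $2\sqrt{\ln n}$ and using Hoeffding's inequality gives $|\langle K,f\rangle|\le2A\sqrt{\ln n}+1$. Then

$$\langle K*f,f\rangle=\langle K,f\rangle/\sqrt d=o(1).$$

In either case the root mean square error is at least $1-o(1)$. Even the best such kernel, chosen with knowledge of $f$, is inconsistent.

**Case 3: rankings.** Let $X$ be the set of rankings of $d$ items, with $G$ relabeling the items. The distances of Kendall and Spearman, and their versions with arbitrary weights on positions, are invariant. Their walks need not commute. Theorem 3 covers all of them at once, with $\eta\le(d\ln d)^{p^2/2}/\sqrt n$.

## 6 Model Selection Using $L_p$ versus $L_\infty$

Let $B$ be an invariant, reflexive and symmetric relation on $X$, with $k(B)$ neighbors per point. Put

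$$\omega(f,B)=\max_{(x,x')\in B}|f(x)-f(x')|.$$

This is the modulus used in [1] when $B$ consists of the pairs within distance $h_0$. Given $B_1,\dots,B_M$, define

$$r(f)=\min_j\Big\{\omega(f,B_j)+\sigma\sqrt{\ln(MN)/k(B_j)}\Big\}.$$

If the best $j$ is known, averaging over neighbors has uniform error $O(r(f))$. If the averaging operators commute, the rule of [3] achieves this without knowing $j$. The next theorem gives the price in general.

**Theorem 4** *(a) For any $X$, $G$ and $B_1,\dots,B_M$, there is an estimator such that for every $f$, with probability at least $1-1/N$,*

$$\|\hat f-f\|_\infty\le C\frac{\ln N}{\ln\ln N}\,r(f).$$

*(b) For infinitely many $N$ there are $X$, $G$ and two relations with the following property. Every estimator satisfies, for some $f$ and with probability at least $0.3$,*

$$\|\hat f-f\|_\infty\ge c\frac{\ln N}{\ln\ln N}\,r(f).$$

**Proof.** (a) We first prove a substitute for Theorem 1. Suppose that $\omega(f,B)\le h$ and $\omega(g,B')\le h$. With $u=f-g$ and $k=\min(k(B),k(B'))$, we claim that

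$$\|u\|_\infty\le C\frac L{\ln L}\Big(h+\sqrt{N/k}\,\|u\|_2\Big). \tag{18}$$

Take a maximal set of points with disjoint $B$-neighborhoods. Assigning each input to a center within two steps partitions $X$ into at most $N/k$ cells. Every translate of $f$ oscillates by at most $4h$ on each cell. Construct cells for $B'$ in the same way.

Choose $x_0$ with $|u(x_0)|=\|u\|_\infty$. Put $b=\lceil\sqrt L\rceil$ and $q=\lceil4bN/k\rceil+1$. Draw $\gamma_1,\dots,\gamma_q$ independently and uniformly from $G$, and set $x_i=\gamma_ix_0$ and $u_i=u\circ\gamma_i^{-1}$. By Markov's inequality, each $i$ satisfies

$$\sum_{j\ne i}u_i(x_j)^2\le2q\|u\|_2^2 \tag{19}$$

with probability at least $1/2$. Fix an outcome in which at least $q/2$ indices satisfy (19).

Form a bipartite multigraph in which each such index joins the $B$-cell of $x_i$ to its $B'$-cell. It has more than $b$ times as many edges as vertices, so it contains a subgraph of minimum degree at least $b+1$. Breadth-first search in this subgraph finds a cycle of length $\ell\le2\log_b(2N)+2\le CL/\ln L$, possibly consisting of two parallel edges.

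Fix an index $i$ on the cycle. Consecutive edges share $B$-cells and $B'$-cells alternately. The alternating sum of $u_i(x_j)$ around the cycle is therefore at most $4\ell h$ in absolute value. Isolating the term $j=i$ and using (19) gives

$$\|u\|_\infty\le4\ell h+\sqrt{2\ell q}\,\|u\|_2.$$

Since $b\le CL/\ln L$, this proves (18).

Now add the equality relation $B_0$ to the list, and let $P_j$ average over $B_j$. Put $a=\sigma\sqrt{\ln(MN)}$. For $h$ of the form $2^ia/\sqrt N$ with $a/\sqrt{k(B_j)}\le h\le2a$, define

$$S_{j,h}=\{g:\ \omega(g,B_j)\le h,\ \ \|P_jy'-g\|_\infty\le5h\}.$$

For each $f$, some index has $\omega(f,B_j)\le h\le2r(f)$; if $r(f)>a$, take $j=0$. By a union bound over $X$, its set contains $f$ with probability at least $1-1/(2N)$.

Apply Lemma 1, with $\delta\le Ca/\sqrt N$. The selected scale is at most $h$, so both relations have at least $a^2/h^2$ neighbors. Both sets have diameter at most $10h$. Inequality (18) proves (a) for any element of the selected set.

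(b) For odd $m\ge3$ and a prime power $q$, Lazebnik and Ustimenko [19] constructed a $q$-regular bipartite graph with $2q^m$ vertices and girth at least $m+5$. Its side-preserving automorphisms act transitively on the edges. Choose a power of two $q\in[m^4,2m^4]$, and let $X$ be the edge set. Let $B_1$ relate edges with the same left end, and $B_2$ edges with the same right end. Then $N=q^{m+1}$, and $m$ has the order $L/\ln L$.

Fix an edge $e$ with left end $v_0$. Using distances in the graph with $e$ removed, define

$$\phi(v)=\sigma\big(1-\operatorname{dist}(v_0,v)/m\big)_+.$$

This function changes by at most $\sigma/m$ along every edge other than $e$. By the girth bound, it vanishes at the right end of $e$.

Let $f(x)$ be the value of $\phi$ at the left end of $x$. Let $g$ equal $f$, except that $g(e)=0$. Then $\omega(f,B_1)=0$. Since $g(x)$ is always within $\sigma/m$ of the value of $\phi$ at the right end of $x$, we also have $\omega(g,B_2)\le2\sigma/m$. Hence $r(f)$ and $r(g)$ are at most $C\sigma/m$.

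The two functions differ by $\sigma$ at one input. Their observation laws therefore have total variation distance less than $0.4$. Under one of these laws, any given estimator has uniform error at least $\sigma/2$ with probability at least $0.3$. □

In particular, (14) cannot be extended to $p=\infty$ with a constant factor and a polylogarithmic multiple of $\sigma/\sqrt N$ as remainder.

## 7 Conclusion

On a finite homogeneous input space, neither the definition of the modulus of continuity nor its scale has to be known. For $2\le p<\infty$, one estimator attains the minimax risk of every invariant modulus, up to a factor depending only on $p$ and a nearly parametric term. The relevant complexity is (10), which combines the modulus of the function with a count of eigenvalues. In the uniform norm, choosing among given definitions has a worst-case price of exact order $\ln N/\ln\ln N$.

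The results concern first-order moduli and the Gaussian model (1) with known variance, and the estimator is not claimed to be computationally efficient. Efficient versions, higher-order moduli, unknown random designs and the range $1\le p<2$ remain for future work.
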